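# Identifying recursive max-linear models from tail dependence: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gissibl, Klüppelberg and Otto showed that the standardized coefficients and the minimum directed acyclic graph of a heavy-tailed recursive max-linear model are determined by its tail dependence matrix and a causal ordering. They also showed that, for max-weighted models, the initial nodes can take the place of the ordering. A short, self-contained proof of this theorem is given. The new step is that, in a max-weighted model, the smallest positive tail dependence coefficient between a node and the initial nodes decreases strictly along every edge. Sorting by this one number therefore gives a causal ordering. The proof also yields an algorithm that lists all standardized models with a given tail dependence matrix.

## 1. Introduction

Large losses, floods and failures spread through networks, and a basic task of risk analysis is to find the direction in which they travel. The *recursive max-linear models* (RMLMs) of Gissibl and Klüppelberg (2018) describe such propagation by structural equations on a *directed acyclic graph* (DAG). For structural equation models in general, see e.g. Pearl (2009).

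How much of a RMLM can be identified depends on what is observed. Gissibl et al. (2021) work with the whole distribution, and Klüppelberg and Krali (2021) with scalings of maxima of components. The causal tail coefficient of Gnecco et al. (2021) is asymmetric and reveals the ancestors of each node; for max-linear models, see Routh and Bai (2026) and Bücher and Krali (2026).

The classical *tail dependence coefficient* (TDC) of Sibuya (1960) is symmetric, so further information is needed to orient the graph. Gissibl, Klüppelberg and Otto (2018), cited below as GKO, showed that little is needed. We give a simpler proof of their theorem under the same assumptions.

### 1.1. Setting and main result

We recall the model and its TDCs, state the theorem, and compare our proof with the original one.

#### The model and its coefficients

Let $\mathcal D$ be a DAG with nodes $V=\{1,\dots,d\}$. Write $\mathrm{pa}(i)$ and $\mathrm{an}(i)$ for the parents and ancestors of $i$, and put $\mathrm{An}(i)=\mathrm{an}(i)\cup\{i\}$. A RMLM $\boldsymbol X$ on $\mathcal D$ is given by

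$$X_i=\bigvee_{k\in \mathrm{pa}(i)}c_{ki}X_k\vee c_{ii}Z_i,\qquad i\in V,\tag{1}$$

with positive weights. The $Z_i$ are independent copies of a variable $Z$ with support $(0,\infty)$ that is regularly varying with index $\alpha>0$. That is, $\mathbb P(Z>xt)/\mathbb P(Z>t)\to x^{-\alpha}$ as $t\to\infty$ for all $x>0$.

The *weight* of a path $[j=k_0\to\dots\to k_n=i]$ is $c_{jj}c_{k_0k_1}\cdots c_{k_{n-1}k_n}$, where $n=0$ is allowed. Let $b_{ji}$ be the largest weight of a path from $j$ to $i$, and zero if there is no such path. Repeated substitution in (1) gives

$$X_i=\bigvee_{k\in V}b_{ki}Z_k.\tag{2}$$

A path from $j$ to $i$ is *max-weighted* if its weight is $b_{ji}$. If every path is max-weighted, then $\boldsymbol X$ is a *recursive max-weighted model* (RMWM). The *minimum DAG* $\mathcal D^B$ keeps an edge $j\to i$ of $\mathcal D$ if and only if (iff) this edge is the only max-weighted path from $j$ to $i$. The name is explained by Theorem 5.4 of Gissibl and Klüppelberg (2018), which we do not use.

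The *standardized coefficient matrix* $\overline B$ has entries

$$\overline b_{ji}=b_{ji}^\alpha/n_i,\qquad\text{where } n_i=\sum_{k\in V}b_{ki}^\alpha.\tag{3}$$

Each of its columns sums to one, and $\overline b_{ji}>0$ iff $j\in\mathrm{An}(i)$.

#### The tail dependence matrix

Let $F_i^{\leftarrow}$ be the quantile function of $X_i$. The *tail dependence matrix* (TDM) $\chi$ consists of the TDCs

$$\chi(i,j)=\lim_{u\uparrow1}\mathbb P\big(X_i>F_i^{\leftarrow}(u)\mid X_j>F_j^{\leftarrow}(u)\big).$$

The only probabilistic fact we need is the known formula

$$\chi(i,j)=\sum_{k\in V}\overline b_{ki}\wedge\overline b_{kj},\tag{4}$$

which is proved in the Appendix. It shows that $\chi$ depends on the model only through $\overline B$.

#### The identifiability theorem

A *causal ordering* is an ordering of $V$ in which each node comes after its ancestors. The *initial nodes* are the nodes without parents, and they form the set $V_0$. The main result of GKO, announced in their abstract and established in their Section 4, is the following.

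**Theorem 1.1** (GKO). *Let $\boldsymbol X$ be a RMLM on $\mathcal D$ with TDM $\chi$.*

*(a) $\overline B$ and $\mathcal D^B$ can be computed from $\chi$ and any causal ordering of $\mathcal D$. In particular, they can be computed from $\chi$ and the ancestor relation.*

*(b) If $\boldsymbol X$ is known to be max-weighted, then $\overline B$ and $\mathcal D^B$ can be computed from $\chi$ and $V_0$.*

Most of the work in GKO goes into (b). They first derive bounds, equality cases and a product rule for the TDCs along paths (their Lemmas 2.1 and 3.4), and they analyze the zeros of $\chi$ (Theorem 2.3 and Lemma 2.5). From these they obtain either a test for ancestry (Proposition 3.5) or an ordering by two keys, verified by contradiction and a case distinction (Proposition 4.5).

We replace this chain by one observation. In a RMWM the number

$$m(i)=\min\{\chi(s,i): s\in V_0,\ \chi(s,i)>0\}\tag{5}$$

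decreases strictly along every edge. Its proof involves no TDC between two non-initial nodes.

The foundations also become shorter. GKO obtain (4) from the max-stable limit of $\boldsymbol X$ and Proposition 5.10 of Resnick (1987), and they take the properties of $\overline B$ from structure theorems of Gissibl and Klüppelberg (2018). We use inclusion–exclusion and one inequality between path weights. The recursion in part (a) is that of GKO. No result from the literature is assumed.

Section 2 contains the inequality, and Sections 3.1 and 3.2 deduce the theorem. Together with the Appendix, they form the whole proof. Section 3.3 lists all standardized models with a given TDM. Section 4 recovers the two further theorems of GKO on RMWMs, and Section 5 sums up.

We write $\mathrm{de}(i)$ for the descendants of $i$ and put $\mathrm{De}(i)=\mathrm{de}(i)\cup\{i\}$. Empty sums and maxima are zero. Results of GKO are numbered as in the arXiv version.

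## 2. The standardized coefficients and the minimum DAG

The following facts are known (Gissibl and Klüppelberg, 2018, Theorem 3.10 and Corollary 3.12; GKO, Lemma A.1). We derive them from the definitions.

**Lemma 2.1.** *Let $j\in\mathrm{an}(i)$ and $w_{ji}:=\overline b_{ji}/\overline b_{jj}$. Then $0<w_{ji}<1$ and*

$$\overline b_{ki}\ge w_{ji}\,\overline b_{kj}\qquad\text{for all }k\in V.\tag{6}$$

*For $k\in\mathrm{An}(j)$, equality holds iff some max-weighted path from $k$ to $i$ contains $j$. In a RMWM it therefore holds for all $k\in\mathrm{An}(j)$.*

*Proof.* If $k\notin\mathrm{An}(j)$, the right-hand side of (6) is zero. Otherwise, the heaviest path from $k$ to $i$ containing $j$ has weight $b_{kj}b_{ji}/b_{jj}$, since its two parts can be chosen separately. Hence $b_{ki}\ge b_{kj}b_{ji}/b_{jj}$, with the stated equality case. Taking the $\alpha$-th power and dividing by $n_i$ gives (6).

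For $k=i$ the inequality (6) is strict, because $\overline b_{ii}>0=\overline b_{ij}$. Summing (6) over $k$ thus gives $1>w_{ji}$. Finally, $w_{ji}>0$ as $j\in\mathrm{an}(i)$. $\square$

It follows that $\overline B$ determines $\mathcal D^B$. For $k\ne i$,

$$k\to i\text{ is an edge of }\mathcal D^B\quad\text{iff}\quad \overline b_{ki}>\bigvee_{j\ne k,i}\frac{\overline b_{kj}\overline b_{ji}}{\overline b_{jj}}.\tag{7}$$

Indeed, by the lemma, the inequality says that there is a path from $k$ to $i$ and that no max-weighted one has an intermediate node.

## 3. Identifiability from the tail dependence matrix

In view of (7), only $\overline B$ remains to be found.

### 3.1. Identifiability given a causal ordering

*Proof of Theorem 1.1(a).* Number the nodes according to the causal ordering, so that $\overline B$ is upper triangular. In (4) the terms with $k>j$ then vanish. The term with $k=j$ equals $\overline b_{ji}$, because $\overline b_{ji}\le\overline b_{jj}$. This inequality is Lemma 2.1 if $j\in\mathrm{an}(i)$, and it is trivial otherwise. Therefore

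$$\overline b_{ji}=\chi(j,i)-\sum_{k<j}\overline b_{ki}\wedge\overline b_{kj}\quad\text{for } i\ge j,\qquad \overline b_{ji}=0\quad\text{for } i<j.\tag{8}$$

This gives each row of $\overline B$ in terms of $\chi$ and the rows above it. $\square$

Recursion (8) is Algorithm 4.3 of GKO.

### 3.2. Identifiability of max-weighted models given the initial nodes

*Proof of Theorem 1.1(b).* For $s\in V_0$, the $s$-th column of $\overline B$ is the $s$-th unit vector. So (4) gives

$$\chi(s,i)=\overline b_{si},\qquad s\in V_0,\ i\in V.\tag{9}$$

Every set $\mathrm{An}(i)$ contains an initial node, so $m(i)$ in (5) is well defined.

Let $j\in\mathrm{an}(i)$, and choose $s\in V_0$ with $\overline b_{sj}=m(j)$. Then $s\in\mathrm{An}(j)$, and Lemma 2.1 gives $\overline b_{si}=w_{ji}m(j)>0$. Hence

$$m(i)\le \overline b_{si}=w_{ji}\,m(j)<m(j).$$

Listing the nodes by decreasing $m$, with ties broken arbitrarily, therefore gives a causal ordering. Now apply (a). $\square$

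This completes the proof of Theorem 1.1. Note for later use that (9) holds in every RMLM.

**Remark 3.1.** Give each edge $j\to i$ of a RMWM the positive length $-\log w_{ji}$. Then $-\log m(i)$ is the length of a longest path ending in $i$. Ordering a DAG by longest paths is a standard device. The point here is that these lengths can be read from $\chi$ and $V_0$ before any edge is known.

**Example 3.2** [Why the minimum is used]. Consider a RMWM on $1\to2\to4\leftarrow3$ with

$$\overline B=\begin{pmatrix}1&0.5&0&0.1\\0&0.5&0&0.1\\0&0&1&0.6\\0&0&0&0.2\end{pmatrix}.$$

Here $V_0=\{1,3\}$ and $(m(1),\dots,m(4))=(1,\,0.5,\,1,\,0.1)$, which gives the causal ordering $1,3,2,4$. In contrast, the maximum of $\chi(s,\cdot)$ over $s\in V_0$ rises from $0.5$ to $0.6$ along $2\to4$. GKO use this maximum, and so must first group the nodes by their number of initial ancestors. An additional initial ancestor can only lower the minimum, so no grouping is needed. $\square$

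### 3.3. All models with a given tail dependence matrix

Let $\chi$ be a symmetric matrix with unit diagonal. For an ordering $\sigma$ of $V$, let $A_\sigma$ be the matrix produced by (8) when the nodes are taken in the order $\sigma$.

**Proposition 3.3.** *A matrix $A=(a_{ji})$ is the standardized coefficient matrix of a RMLM with TDM $\chi$ iff $A=A_\sigma$ for some $\sigma$ and*

$$a_{ji}\ge0,\qquad a_{jj}>0,\qquad a_{ki}a_{jj}\ge a_{kj}a_{ji}\qquad\text{for all }i,j,k\in V.\tag{10}$$

*The model can be taken max-weighted iff, in addition, the last inequality is an equality whenever $a_{kj}a_{ji}>0$.*

*Proof.* Necessity follows from (8) and Lemma 2.1.

Conversely, draw an edge $j\to i$ whenever $j\ne i$ and $a_{ji}>0$. This gives a DAG with causal ordering $\sigma$. Take $\alpha=1$, $c_{ii}=a_{ii}$ and $c_{ji}=a_{ji}/a_{jj}$ for the edges. By (10) and induction on the length, each path from $k$ to $i$ has weight at most $a_{ki}$. Under the additional condition, the weight is exactly $a_{ki}$. If $a_{ki}>0$, a path with at most one edge attains the bound. Thus $b_{ki}=a_{ki}$ for all $k,i$.

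The case $i=j$ of (8) says that the columns of $A$ sum to one, so $\overline B=A$. Both $\chi$ and the TDM of this model are symmetric and satisfy (8) with this matrix. Hence they agree. $\square$

The possible initial nodes can be read from the sets $N(i)=\{k:\chi(i,k)>0\}$. This is a known fact on common ancestors; see McMorris and Zaslavsky (1982) and Textor et al. (2015).

**Lemma 3.4.** *In a RMLM the sets $N(s)$, $s\in V_0$, are distinct, and they are exactly the inclusion-minimal sets among $N(1),\dots,N(d)$. Moreover, $N(i)=N(s)$ iff $\mathrm{An}(i)\cap V_0=\{s\}$.*

*Proof.* By (4), $k\in N(i)$ iff $\mathrm{An}(i)\cap\mathrm{An}(k)$ is nonempty, in which case it contains an initial node. So $N(i)$ is the union of the sets $N(s)=\mathrm{De}(s)$ over the nonempty set $\mathrm{An}(i)\cap V_0$. All claims follow, since $\mathrm{De}(s)\cap V_0=\{s\}$. $\square$

**Algorithm 3.5** [All $\overline B$ and $\mathcal D^B$ compatible with $\chi$]. For every set $W$ formed by choosing one node $i$ for each distinct minimal set $N(i)$:

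1. For RMLMs, take all orderings $\sigma$ that begin with $W$, listed in a fixed order. For RMWMs, take one ordering by decreasing $m$, computed with $W$ in place of $V_0$.
2. If $A_\sigma$ passes the corresponding test in Proposition 3.3, output it together with the DAG given by (7).

Every output is correct by Proposition 3.3. No solution is missed, by Lemma 3.4 and Sections 3.1 and 3.2. The algorithm thus solves the same problems as Algorithms 4.8 and 4.11 of GKO, with a comparison of the sets $N(i)$ in place of their search for maximum cliques. We omit their further pruning rules, which affect only the running time.

## 4. Further results on recursive max-weighted models

This section is not needed for Theorem 1.1. It shows that Theorems 3.10 and 5.3 of GKO follow from the same ingredients.

In a RMWM, (4) and Lemma 2.1 give $\chi(j,i)=\sum_{k\in\mathrm{An}(j)}w_{ji}\overline b_{kj}=w_{ji}$ for $j\in\mathrm{an}(i)$. With the equality in (6), we obtain for $j\in\mathrm{An}(i)$ and $k\in\mathrm{An}(j)$,

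$$\overline b_{ji}=\overline b_{jj}\,\chi(j,i)\qquad\text{and}\qquad\chi(k,i)=\chi(k,j)\chi(j,i).\tag{11}$$

### 4.1. The tail dependence matrices on a given DAG

The construction in the next proof is that of GKO.

**Theorem 4.1** (GKO, Theorem 3.10). *Let $\mathcal D$ be a DAG and $\chi$ a symmetric matrix with unit diagonal. Define recursively $\beta_i=1-\sum_{k\in\mathrm{an}(i)}\beta_k\chi(k,i)$. Then $\chi$ is the TDM of a RMWM on $\mathcal D$ iff the following hold:*

*(a) $\chi(i,j)$ is positive if $\mathrm{An}(i)\cap\mathrm{An}(j)\neq\emptyset$, and zero otherwise.*

*(b) All $\beta_i$ are positive.*

*(c) $\chi(k,i)=\chi(k,j)\chi(j,i)$ whenever $j\in\mathrm{pa}(i)$ and $k\in\mathrm{an}(j)$.*

*(d) $\chi(i,j)=\sum_{k\in\mathrm{An}(i)\cap\mathrm{An}(j)}\beta_k\,(\chi(k,i)\wedge\chi(k,j))$ whenever $i\notin\mathrm{An}(j)$ and $j\notin\mathrm{An}(i)$.*

*In that case $\overline b_{ji}=\beta_j\chi(j,i)$ for $j\in\mathrm{An}(i)$.*

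*Proof.* In a RMWM, (11) and the column sums of $\overline B$ give $\beta_i=\overline b_{ii}$. Conditions (a)–(d) and the last claim then follow from (4) and (11).

Conversely, take $\alpha=1$, $c_{ii}=\beta_i$ and $c_{ji}=\chi(j,i)$ for $j\in\mathrm{pa}(i)$. These weights are positive by (a) and (b). By (c), every path from $k$ to $i$ has weight $\beta_k\chi(k,i)$. So the model is max-weighted, and $n_i=1$ by the definition of $\beta_i$. By (11), its TDM agrees with $\chi$ on pairs joined by a directed path. By (4) and (d), it agrees on all other pairs. $\square$

### 4.2. Max-weighted models with the same tail dependence matrix

The *transitive reduction* of a DAG (Aho et al., 1972) has an edge $j\to i$ iff $j\in\mathrm{an}(i)$ and $\mathrm{de}(j)\cap\mathrm{an}(i)=\emptyset$.

Consider two RMWMs with the same TDM, on DAGs $\mathcal D$ and $\widetilde{\mathcal D}$. By Lemma 3.4, the condition $N(\varphi(s))=N(s)$ defines a bijection $\varphi:V_0\to\widetilde V_0$. The node $\varphi(s)$ is the only one in $\widetilde V_0$ that has a positive TDC with $s$.

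**Theorem 4.2** (GKO, Theorem 5.3). *Let $s\in V_0$ and $t=\varphi(s)\ne s$.*

*(a) The node $t$ has no descendants in $\mathcal D$.*

*(b) Reversing a path from $s$ to $t$ in the transitive reduction of $\mathcal D$ gives a path in the transitive reduction of $\widetilde{\mathcal D}$.*

*Proof.* Put $U=\{i:N(i)=N(s)\}$. By Lemma 3.4, $i\in U$ iff $\mathrm{An}(i)\cap V_0=\{s\}$, and also iff $\widetilde{\mathrm{An}}(i)\cap\widetilde V_0=\{t\}$. So $U$ contains $s$ and $t$ and is closed under taking ancestors in both DAGs.

(a) We argue as GKO do. If $i\in\mathrm{de}(t)$, then (11) and Lemma 2.1 give
$$\chi(s,i)=\chi(s,t)\chi(t,i)<\chi(t,s)\wedge\chi(t,i).$$
By (9), the right-hand side is the term $k=t$ in the sum (4) for $\chi(s,i)$ in the second model. This is impossible.

(b) We first prove a special case of Proposition 3.5 of GKO: for $i,j\in U$,

$$j\in\mathrm{An}(i)\quad\text{iff}\quad\chi(s,i)=\chi(s,j)\chi(j,i).\tag{12}$$

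Necessity is (11). For the converse, every $k\in\mathrm{An}(i)\cap\mathrm{An}(j)$ has $s\in\mathrm{An}(k)$, so (11) gives $\chi(s,j)\overline b_{ki}=\chi(s,i)\overline b_{kj}$. By (4),

$$\chi(s,j)\chi(j,i)\le\chi(s,i)\sum_{k\in\mathrm{An}(i)\cap\mathrm{An}(j)}\overline b_{kj}.$$

If $j\notin\mathrm{An}(i)$, the sum is less than one. As $\chi(s,i)>0$, this proves (12).

The same criterion holds in $\widetilde{\mathcal D}$ with $t$ in place of $s$. Hence

$$\mathrm{An}(t)=\{j\in U:\chi(s,j)\chi(j,t)=\chi(s,t)\}=\widetilde{\mathrm{An}}(s).$$

For $i,j$ in this set, $\chi(s,i)/\chi(s,j)=\chi(t,j)/\chi(t,i)$. The two criteria then show that $j\in\mathrm{An}(i)$ iff $i\in\widetilde{\mathrm{An}}(j)$. The set is closed under taking ancestors in both DAGs, so on it the two transitive reductions are reverses of each other. It contains every path of $\mathcal D$ from $s$ to $t$, which proves (b). $\square$

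## 5. Conclusion

The identifiability theorem of GKO rests on formula (4) and inequality (6). Summing (6) gives $w_{ji}<1$, and this fact serves twice. It makes the equations (4) triangular once a causal ordering is known. In a max-weighted model it also makes $m$ strictly decreasing along the edges, which supplies that ordering.

## Appendix. The formula for the tail dependence coefficients

The tail expansion below is the usual one for max-linear factor models; see e.g. Einmahl et al. (2012). The noise distribution need not be continuous.

*Proof of (4).* Replacing each $X_i$ by $X_i^\alpha/n_i$ leaves the TDCs unchanged, and $Z^\alpha$ is regularly varying with index one. By (2) and (3), we may therefore assume that $\alpha=1$ and $X_i=\bigvee_k\overline b_{ki}Z_k$.

Put $p(t)=\mathbb P(Z>t)$. For $a_1,\dots,a_d\ge0$, independence and regular variation give, as $t\to\infty$,

$$\mathbb P\Big(\bigvee_k a_kZ_k>t\Big)=1-\prod_k\big(1-a_kp(t)+o(p(t))\big)=p(t)\sum_ka_k+o(p(t)).$$

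In particular, $\mathbb P(X_i>t)\sim p(t)$ for all $i$. For $x>0$, apply the expansion to $X_i/x$, to $X_j$, and to their maximum. Inclusion–exclusion and the identity $a+b-(a\vee b)=a\wedge b$ yield

$$\lim_{t\to\infty}\mathbb P(X_i>xt\mid X_j>t)=\sum_k(\overline b_{ki}/x)\wedge\overline b_{kj}=:g(x).$$

It remains to pass to the quantiles $q_i=F_i^{\leftarrow}(u)$, which tend to infinity as $u\uparrow1$. Fix $x>1$. For $u$ close to one,

$$\mathbb P(X_i>xq_j)\le\mathbb P(X_j>q_j)\le1-u,$$

since the ratio of the two probabilities tends to $1/x$. So $q_i\le xq_j$, and by symmetry $q_i\ge q_j/x$. All limit points of $\mathbb P(X_i>q_i\mid X_j>q_j)$ therefore lie between $g(x)$ and $g(1/x)$. Letting $x\downarrow1$ gives $\chi(i,j)=g(1)$, which is (4). $\square$
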